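# Trees, Coverings, and Amenability: The Exact Extent of the Independence of Group and Individual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Mayo-Wilson, Zollman, and Danks showed by example that bandit strategies which succeed alone may fail in groups, and conversely. For finitely many actions, we replace the examples by necessary and sufficient conditions. For ε-greedy and simulated annealing learners, we determine every possible pattern of individual and group consistency: beyond one trivial inclusion, the only constraint is a closure condition on trees. With two actions, the finite networks on which such learners fail can form any class closed under graph coverings, and no other class. For reinforcement learners, we characterize the networks, finite or infinite, that guarantee convergence, and also the sets of strategies that do so. In particular, a vertex-transitive network guarantees convergence for all positive mean payoffs exactly when it is amenable.

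**Keywords:** Bandit Problems · Networks · Independence Thesis · Graph Coverings · Reinforcement Learning · Amenability

## 1 Introduction

A physician choosing among treatments, or a laboratory choosing among techniques, learns the value of an option only when somebody tries it. This is a multi-armed bandit problem. A modest requirement on a strategy for such a problem is that it should, in the limit, choose a best option. When learners see one another's results, the requirement can be imposed on the individual or on the group.

Beggs (2005) showed that an isolated reinforcement learner meets the requirement. Bala and Goyal (1998) showed how optimal behavior spreads through a network of myopic learners. Mayo-Wilson, Zollman, and Danks (2010), henceforth MZD, compared the two standards and found that they come apart. Individually inconsistent strategies can form a consistent group (their Theorem 4). Individually consistent strategies can form an inconsistent group (Theorem 5). Finite groups of reinforcement learners, with payoffs bounded above and away from zero, are consistent but can be misled by outsiders (Theorem 6). The moral has become known as the *independence thesis* (Mayo-Wilson, Zollman, and Danks, 2011; see also Rich and Liu, 2024).

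Later mathematical work has studied, for example, regret on networks (Kolla, Jagannathan, and Gopalan, 2016) and the effect of topology on strategic learners (Mossel, Sly, and Tamuz, 2015). As far as we know, MZD's theorems remain the strongest results relating their notions of consistency. They show that certain implications fail, but they do not say which implications hold. How independent, then, are the performances of the same strategies in different groups?

We give four characterizations. Theorem 1 finds all relations among MZD's four notions for finite groups of ε-greedy or annealing learners. Theorem 2 gives the corresponding answer network by network, and reveals a limit to independence: failure passes from a network to its finite coverings. Theorems 3 and 4 treat reinforcement learning on arbitrary countable networks. They show that the payoff bounds in MZD's Theorem 6 can be removed, while the finiteness of the group cannot.

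Several ideas are borrowed. Coverings as an obstacle for anonymous networks go back to Angluin (1980). Fraigniaud, Halldórsson, and Korman (2012) characterized locally verifiable network properties by closure under lifts. The certificates in our construction, which name a network and a position in it, come from that literature (see Balliu et al., 2016). Our spectral threshold has counterparts for branching random walks (Bertacchi and Zucca, 2012) and for the Fisher–KPP equation on trees (Hoffman and Holzer, 2016).

Networked reinforcement learners are also interacting urns, a subject studied by Paganoni and Secchi (2004) and Aletti and Ghiglietti (2017). The latter assume irreducible mean replacement matrices, whereas ours are diagonal. Qin (2026) uses a Liouville theorem to prove convergence of a different, weakly reinforced, urn system on countable networks.

Section 2 describes the model. Section 3 states and explains the results, and Section 4 discusses their scope. The proofs follow the references.

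## 2 The model of learning

We use MZD's model with a finite set $A$ of $K\ge2$ actions. In state of the world $\omega$, action $a$ yields a payoff with law $p(\cdot\mid a,\omega)$ on a countable set of non-negative reals. Its mean $\mu_a$ is finite. The set of actions of greatest mean is $A_\omega$.

A problem is *non-trivial* if every finite history that is possible in one state is also possible in a state with a disjoint set of optimal actions. Every state then has a suboptimal action. A problem is *difficult* if, in addition, $0<p(0\mid a,\omega)<1$ for all $a$ and $\omega$.

A *network* is a countable simple undirected graph with finite degrees. The neighborhood $N(g)$ consists of $g$ and the agents adjacent to her, and $d_g=|N(g)|$. A *method* assigns a distribution on $A$ to each finite history of actions and payoffs in an agent's neighborhood. At stages $1,2,\dots$, agents act and receive payoffs independently, given the past.

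An agent *converges* in $\omega$ if the probability that her $n$th action lies in $A_\omega$ tends to one. A method may depend on the order in which an agent lists her neighbors. Claims of success are required to hold for all such orders.

### 2.1 Four Types of Strategies

An agent's *estimate* $\mathrm{est}(a)$ is the average payoff of $a$ in her neighborhood, or a fixed non-negative initial value if she has not seen $a$ played. Let $B(h)$ be the set of actions with the highest estimate after history $h$.

**Reinforcement Learning (RL):** Each action has a positive initial weight, to which the agent adds every payoff it earns in her neighborhood. She chooses in proportion to the weights (Roth and Erev, 1995).

**Decreasing Epsilon Greedy (εG):** The agent chooses uniformly from $B(h)$ with probability $1-\epsilon(h)$, and uniformly from its complement otherwise. If $B(h)=A$, she chooses uniformly from $A$. Along every infinite history, $\epsilon(h)\in(0,1)$ is non-increasing and tends to zero.

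**Simulated Annealing (SA):** The first action is fixed. Afterwards the agent switches from her last action $a$ to $a'\ne a$ with probability
$$q_{a,a'}\exp\big(-T(h)\,(\mathrm{est}(a)-\mathrm{est}(a'))^+\big).$$
Here $q_{a,a'}\in(0,1)$ and $\sum_{a'\neq a}q_{a,a'}\le1$. Along every infinite history, $T(h)\ge0$ is non-decreasing and tends to infinity.

**Asymptotically Greedy (AG):** This class contains every method whose probability of choosing from $B(h)$ tends to one along every infinite history. It includes the εG methods. It also includes MZD's δε methods, which add a bias toward favorite actions, whenever their rates vanish.

## 3 Individual versus Group Consistency

**Definition 1 (MZD).** A sequence of methods is *group isolation consistent* (GIC) if, however it is arranged on a connected network, all its members converge in every state. It is *group universally consistent* (GUC) if its members still converge when that network is a subnetwork of any other, whatever methods the outsiders use. For a sequence of length one, these notions are called *isolation consistency* (IC) and *universal consistency* (UC). A set of methods is GIC if every sequence with exactly that range is GIC.

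Let $I$ be a countable set of *types*. A *family* $(m_i)_{i\in I}$ assigns a method to each type. A *typed network* assigns a type to each agent. A *composition* is a non-empty finite multiset of types.

A family determines which compositions are GIC and which are GUC. Because one-element compositions are included, this records all four notions.

**Theorem 1.** Fix a difficult problem, and let $\mathcal G$ and $\mathcal U$ be sets of compositions. The following are equivalent.

1. $\mathcal U\subseteq\mathcal G$, and $M\in\mathcal U$ whenever every tree of composition $M$ has a subtree whose composition is in $\mathcal U$.
2. For some family of εG methods, $\mathcal G$ is exactly the set of GIC compositions and $\mathcal U$ is exactly the set of GUC compositions.
3. The same holds for some family of SA methods.
4. The same holds for some family each of whose methods is AG or SA.

The case of one type already goes well beyond the known separations.

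**Corollary 1.** Fix a difficult problem. Let $k\in\{1,2,\dots,\infty\}$, and let $X$ be any set of positive integers that contains all integers $j\ge k$. There is a single εG method such that $j$ copies of it are GIC exactly when $j\in X$, and GUC exactly when $j\ge k$. The same is true of SA methods.

MZD's Theorem 5 corresponds to $1\in X$ and $2\notin X$. Taking $k=2$ and $X=\{2,3,\dots\}$ gives the conclusion of their Theorem 4 in difficult problems, using one method where they use one for each action. One can equally obtain a method whose groups are GIC exactly when their size is prime.

A composition fails to be GIC as soon as one arrangement of it fails. We next ask which arrangements can fail.

**Definition 2.** The *failure class* of a family consists of the finite connected typed networks in which, in some state, some agent does not converge. A *covering* $\Phi:\tilde G\to G$ is a type-preserving map that sends the agents adjacent to each $g$ bijectively onto those adjacent to $\Phi(g)$. A class is *closed under coverings* if it contains every finite connected network that covers one of its members.

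**Theorem 2.** Fix a difficult problem. Every class of finite connected typed networks that is closed under coverings is the failure class of an εG family, and also of an SA family. Conversely, the failure class of a family is closed under coverings in each of the following cases:

1. there are two actions, and each method is AG or SA;
2. each method is εG, and in no state do two suboptimal actions have the same mean.

For example, consider one method and two actions. The lengths of the cycles on which it fails can be any set of integers $\ge3$ that is closed under taking multiples. No other set is possible. A method that fails on a triangle must fail on a hexagon, but need not fail on a square.

The reason is that a failing group eventually stops changing its actions. The finite history leading to that point can be copied onto a covering, where no agent can tell the difference. In the other direction, we let agents read their early experiments as claims about the network. An agent curtails her experiments only when the claims she sees fit together.

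Reinforcement learners obey different laws. For the rest of this section, assume that all mean payoffs are positive. This holds in difficult problems, and also under the hypotheses of MZD's Theorem 6.

In a state with a suboptimal action, let $\mu$ be the optimal mean and $\nu$ the greatest suboptimal mean. Put
$$r=\frac\mu\nu,\qquad f(s)=\frac{rs}{1+(r-1)s},\qquad (Pz)_g=\frac1{d_g}\sum_{u\in N(g)}z_u .$$
On $[0,1]$, the map $f$ multiplies odds by $r$. The operator $P$ averages over neighborhoods.

**Definition 3.** A connected network $G$ is *$r$-Liouville* if $z\equiv1$ is the only function $z:G\to(0,1]$ with $z\ge f(Pz)$.

**Theorem 3.** Fix a state with a suboptimal action. For a connected network $G$, the following are equivalent.

1. $G$ is $r$-Liouville.
2. Under every assignment of RL methods, each agent's conditional probability of choosing optimally tends to one almost surely.
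3. Under every assignment of RL methods, every agent converges.

To apply the criterion, let $\rho(G)$ be the supremum of the Perron eigenvalues of the restrictions of $P$ to finite connected sets. This is the spectral radius of the random walk $P$. We use two standard facts (Woess, 2000):

- On the $\Delta$-regular tree, $\rho=(1+2\sqrt{\Delta-1})/(\Delta+1)$.
- A connected network of bounded degree has $\rho=1$ exactly when it is *amenable*, meaning that it has finite sets with arbitrarily small ratio of boundary to size.

**Corollary 2.**

1. Finite networks, and all networks on which $P$ is recurrent, are $r$-Liouville for every $r>1$. Hence every finite sequence of RL methods is GIC.
2. A connected vertex-transitive network is $r$-Liouville exactly when $r\rho(G)>1$. It is so for every $r>1$ exactly when it is amenable.
3. In a non-trivial problem, some infinite sequence of RL methods is not GIC, although each member is IC. No sequence of RL methods is GUC.

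**Example 1:** Suppose that a treatment with cure rate $.53$ competes against one with cure rate $.50$. Reinforcement learners on the 3-regular tree always converge to the better treatment. If its cure rate is $.52$, there are initial weights for which they do not. On a lattice $\mathbb Z^d$, they converge in both cases.

The last theorem identifies the initial weights that make such failures possible.

**Theorem 4.** Suppose that payoffs have finite variances. A non-empty countable set $\mathcal M$ of RL methods is GIC if and only if, for every $\omega$,
$$\inf_{m\in\mathcal M}\ \Pr(m\text{ chooses from }A_\omega\text{ at stage }1)>0 .$$

In particular, every finite *set* of RL methods is GIC. It succeeds on every connected network, including infinite networks of unbounded degree.

## 4 Discussion

For ε-greedy and annealing learners, the independence thesis holds in a very strong form. Whether one composition is GIC places no constraint on whether any other is. Constraints appear only when one asks about robustness to outsiders or about particular networks. The methods that realize arbitrary patterns are engineered for that purpose, and we make no claim that they are psychologically plausible. The constraints, however, apply to every method in the stated classes.

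For reinforcement learners, the rule needs no engineering. An infinite group of individually consistent learners can fail, but only if the network violates the Liouville condition. With finite variances, the group must also contain arbitrarily strong initial prejudice against the optimal actions.

The results have limits. MZD allow countably many actions, and their formal definition of εG allows non-uniform experimentation. We assume finitely many actions, and case 2 of Theorem 2 uses uniform experimentation. Their Theorem 4 applies to all non-trivial problems, while our constructions require difficult ones. With three or more actions, we have not determined all failure classes of SA methods, or of εG methods when suboptimal means are tied.

## References

- Aletti, G. and Ghiglietti, A. (2017) "Interacting Generalized Friedman's Urn Systems." *Stochastic Processes and Their Applications* 127(8): 2650–2678.
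- Angluin, D. (1980) "Local and Global Properties in Networks of Processors." *Proceedings of STOC*.
- Bala, V. and Goyal, S. (1998) "Learning from Neighbours." *Review of Economic Studies* 65(3): 595–621.
- Balliu, A., D'Angelo, G., Fraigniaud, P., and Olivetti, D. (2016) "Local Distributed Verification." arXiv:1605.03892.
- Beggs, A. (2005) "On the Convergence of Reinforcement Learning." *Journal of Economic Theory* 122: 1–36.
- Bertacchi, D. and Zucca, F. (2012) "Strong Local Survival of Branching Random Walks Is Not Monotone." arXiv:1208.4010.
- Fraigniaud, P., Halldórsson, M., and Korman, A. (2012) "On the Impact of Identifiers on Local Decision." *Proceedings of OPODIS*.
- Hoffman, A. and Holzer, M. (2016) "Invasion Fronts on Graphs: The Fisher–KPP Equation on Homogeneous Trees and Erdős–Rényi Graphs." arXiv:1610.06877.
- Kolla, R. K., Jagannathan, K., and Gopalan, A. (2016) "Collaborative Learning of Stochastic Bandits over a Social Network." arXiv:1602.08886.
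- Mayo-Wilson, C., Zollman, K., and Danks, D. (2010) "Wisdom of the Crowds vs. Groupthink: Learning in Groups and in Isolation." Technical Report CMU-PHIL-188. Journal version: *International Journal of Game Theory* 42(3): 695–723 (2013). Theorem numbers refer to the report.
- Mayo-Wilson, C., Zollman, K., and Danks, D. (2011) "The Independence Thesis: When Individual and Social Epistemology Diverge." *Philosophy of Science* 78(4): 653–677.
- Mossel, E., Sly, A., and Tamuz, O. (2015) "Strategic Learning and the Topology of Social Networks." *Econometrica* 83(5): 1755–1794.
- Paganoni, A. M. and Secchi, P. (2004) "Interacting Reinforced Urn Systems." *Advances in Applied Probability* 36: 791–804.
- Qin, S. (2026) "Homogenization of Weakly Reinforced Pólya Urns on Countable Networks." arXiv:2610.11780.
- Rich, P. and Liu, H. (2024) "The Independence Thesis in Practice: How to Explain Group Epistemic Success." *Studies in Logic* 17(3): 102–128.
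- Roth, A. and Erev, I. (1995) "Learning in Extensive-Form Games." *Games and Economic Behavior* 8: 164–212.
- Williams, D. (1991) *Probability with Martingales*. Cambridge University Press.
- Woess, W. (2000) *Random Walks on Infinite Graphs and Groups*. Cambridge University Press.

## 5 Formal Definitions

### 5.1 Two Constructions of the Process

Fix a state $\omega$. Take mutually independent variables $Y_{g,a,k}$, with law $p(\cdot\mid a,\omega)$, and $\xi_{g,t}$, uniform on $[0,1]$. At stage $t$, agent $g$ divides $[0,1]$ into intervals whose lengths are her action probabilities. She plays the action whose interval contains $\xi_{g,t}$. We may order the intervals as we please.

In the *tape construction*, her $k$th play of $a$ pays $Y_{g,a,k}$. In the *stage construction*, a play of $a$ at stage $t$ pays $Y_{g,a,t}$. Both produce the law of histories described in Section 2. By the strong law of large numbers, almost surely
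$$e_g(n):=\sum_a\max_{k\le n}\Big|\sum_{l\le k}(Y_{g,a,l}-\mu_a)\Big|=o(n).\tag{1}$$

### 5.2 Notational Conventions

For $n\ge0$, let $x_g(n)$ be the probability, given the first $n$ stages, that $g$ plays optimally at stage $n+1$. For $n\ge1$, put
$$y_g(n)=\frac1n\sum_{t<n}x_g(t),\qquad \bar y_g(n)=(Py(n))_g .$$
Then
$$y(n+1)=\frac{n\,y(n)+x(n)}{n+1}.\tag{2}$$
Let $U_g(n)$ and $D_g(n)$ be the total payoffs earned in $N(g)$ through stage $n$ by optimal and suboptimal actions, respectively. Initial weights are not included. Write $\bar\mu=\sum_a\mu_a$.

## 6 Basic Lemmas

**Lemma 1** (Lévy; Williams, 1991, Theorem 12.15). Let $E_n$ be adapted events, and let $p_n$ be the probability of $E_n$ given the preceding stages. Almost surely, finitely many $E_n$ occur if $\sum p_n<\infty$. If $\sum p_n=\infty$, then almost surely $\sum_{t\le n}1_{E_t}\big/\sum_{t\le n}p_t\to1$.

**Lemma 2.** Almost surely, if $a$ is played infinitely often in $N(g)$, then $g$'s estimate of $a$ tends to $\mu_a$. In particular, each agent's estimates are almost surely bounded.

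**Proof:** In the tape construction, the error after $k$ observations is at most $k^{-1}\sum_{u\in N(g)}e_u(k)$. Apply (1). The estimate of an action observed finitely often is eventually constant. ∎

The next lemma adapts the propagation argument of Bala and Goyal (1998) and of MZD's Proposition 6.

**Lemma 3.** Let $G'$ be a finite connected subnetwork whose members use AG or SA methods. If almost surely some member plays optimally infinitely often, then every member converges.

**Proof:** Fix $g\in G'$, and let $\pi_n$ be her action distribution after $n$ stages. Let $E_g$ be the event that optimal actions are played infinitely often in $N(g)$. We prove two claims:

- (i) Almost surely on $E_g$, agent $g$ plays optimally infinitely often.
- (ii) If $\Pr(E_g)=1$, then $g$ converges.

By connectedness, the hypothesis and (i) give $\Pr(E_g)=1$ for every member. Then (ii) finishes the proof.

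Work on $E_g$. By Lemma 2, the estimate of some optimal $a^*$ tends to the optimal mean. For each suboptimal $b$ there are two cases. If $g$ plays $b$ finitely often, then $\pi_n(b)\to0$ by Lemma 1. Otherwise $\mathrm{est}(b)\to\mu_b$.

For an AG method, the second case also gives $\pi_n(b)\to0$, since eventually $b\notin B(h)$. Thus $\pi_n(A_\omega)\to1$ on $E_g$. Claim (i) follows from Lemma 1, and (ii) from bounded convergence.

For an SA method, let $q=\min q_{a,a'}>0$. Eventually $g$ plays only actions that she plays infinitely often, and their estimates converge to their means. So for large $n$, if her $n$th action is suboptimal, then $\pi_n(a^*)\ge q$. With Lemma 1, this proves (i).

Moreover, in both cases above, $1\{n\text{th action optimal}\}\,\pi_n(b)\to0$. In the second case this is because $T\to\infty$ while the estimated gap has a positive limit. If $\Pr(E_g)=1$, the probability $u_n$ of a suboptimal $n$th action therefore satisfies $u_{n+1}\le(1-q)u_n+o(1)$. Hence $u_n\to0$. ∎

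**Lemma 4.** In either case of Theorem 2, an agent who plays optimally only finitely often almost surely has an eventually constant action.

**Proof:** This is immediate with two actions. In the other case, fix an optimal $a^*$. By Lemma 1, $\sum\pi_n(a^*)<\infty$, so eventually $a^*\notin B(h)$.

Suppose that she plays two actions $b,b'$ infinitely often. Both are suboptimal, so we may assume $\mu_{b'}<\mu_b$. By Lemma 2, eventually $b'\notin B(h)$. Uniform experimentation then gives $\pi_n(b')=\pi_n(a^*)$ for large $n$. By Lemma 1, $b'$ is played finitely often, a contradiction. ∎

The remaining lemmas use the assumptions and notation of Theorem 3.

**Lemma 5.** Let $G$ be connected. If $r\rho\le1$, then $G$ is not $r$-Liouville. If $r\rho>1$, there are $\gamma,\delta_0\in(0,1)$ and a finitely supported $\varphi\ge0$ with maximum $1$ such that
$$(1-\gamma)f(\delta P\varphi)\ge\delta\varphi\qquad(0<\delta\le\delta_0).\tag{3}$$

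**Proof:** Exhaust $G$ by increasing finite connected sets containing a vertex $o$. Let $\varphi_k$ be their Perron vectors, normalized by $\varphi_k(o)=1$. The eigenvalues are at most $\rho\le1$. Hence $\varphi_k(u)\le d_g\varphi_k(g)$ for adjacent $g,u$ in the $k$th set.

A subsequence therefore converges pointwise to a strictly positive $\varphi$ with $P\varphi\le\rho\varphi$. If $r\rho\le1$, then $z=\min(1,\varphi/2)$ satisfies $f(Pz)\le\min(1,rPz)\le z$. Since $z_o=1/2$, the network is not $r$-Liouville.

If $r\rho>1$, choose a finite connected set whose Perron eigenvalue $\lambda$ exceeds $1/r$. Extend its Perron vector by zero and normalize it to have maximum $1$. Then $P\varphi\ge\lambda\varphi$ everywhere. Choose $\gamma$ with $(1-\gamma)r\lambda>1$. Since $f'(0)=r$, we have $(1-\gamma)f(\lambda s)\ge s$ for all small $s\ge0$. This gives (3). ∎

**Lemma 6.** If all agents use RL methods, then almost surely, for each $g$,
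$$x_g(n)\ge(1-o(1))\,f(\bar y_g(n)).$$

**Proof:** By (1), each agent's total weight is $O(n)$. Thus $x_u(n)$ is at least a positive random multiple of $1/(n+1)$, and $ny_u(n)\to\infty$. By Lemma 1, agent $u$ makes $(1+o(1))ny_u(n)$ optimal plays in the first $n$ stages. Applying (1) and summing over $N(g)$ gives
$$U_g(n)=(1+o(1))\,\mu d_gn\bar y_g(n),\qquad D_g(n)\le d_gn\big(\nu(1-\bar y_g(n))+o(1)\big).$$
Now $x_g\ge U_g/(U_g+D_g+O(1))$. The result follows because $f(s)=\mu s/(\mu s+\nu(1-s))$, and this denominator is at least $\nu>0$. ∎

## 7 Appendix - Proofs of Major Propositions

**Proposition 1.** Fix a difficult problem, a countable set of types, and any class $\mathcal F$ of finite connected typed networks. There are an εG family and an SA family, each with the following properties.

1. In any $H\in\mathcal F$, no agent converges in any state.
2. Let $G'$ be a finite connected typed subnetwork of any network, with arbitrary outsiders. If some member of $G'$ fails to converge, there is a type-preserving homomorphism from $G'$ to a member of $\mathcal F$ that is injective on neighborhoods. If there are no outsiders, it can be taken to be a covering.

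**Proof:** Choose one representative of each isomorphism class in $\mathcal F$. There are countably many pairs $(H,v)$ with $H$ a representative and $v\in H$. Give them distinct integer codes $[H,v]\ge2$. Fix an action $a_0$. An agent's *label* is the first stage, if any, at which she plays an action other than $a_0$.

Call an agent of type $i$ *satisfied* after a history if:

- everyone in her neighborhood has acquired a label;
- her own label is $[H,v]$, for some $H$ and some $v$ of type $i$;
- the labels of the agents adjacent to her list, once each, exactly the codes $[H,u]$ with $u$ adjacent to $v$.

Satisfaction depends only on her type and her neighborhood history, and it is permanent. For a history of length $n$, set
$$\epsilon(h)=\begin{cases}(n+2)^{-2}&\text{if satisfied,}\\(n+2)^{-1}&\text{otherwise,}\end{cases}\qquad T(h)=\begin{cases}n^2&\text{if satisfied,}\\\sqrt{\log(n+1)}&\text{otherwise.}\end{cases}$$
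All initial estimates are $1$. The SA methods start with $a_0$ and have $q_{a,a'}=1/K$. These are εG and SA methods as defined in Section 2. After stage 1, both give every action positive probability.

For property 1, fix a representative $H$, a state, a suboptimal action $b$, and a payoff $c>0$ that $b$ yields with positive probability. Consider the following finite history.

- Until all codes of $H$ have passed, each $v$ plays $a_0$, except at stage $[H,v]$. All payoffs are zero.
- Everyone then plays each action once, again with payoff zero.
- Everyone then plays $b$ and receives $c$.

This history has positive probability, and it leaves everyone satisfied. As long as everyone continues to play $b$, each estimate of $b$ after $n$ stages is at least $c/n$, and all other estimates are zero. An agent's probability of leaving $b$ is then at most $(n+2)^{-2}$ for εG, and at most $e^{-cn}$ for SA. These bounds are summable and less than one, and $H$ is finite. So with positive probability everyone plays $b$ forever.

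For property 2, consider an agent who is never satisfied. After $n$ stages, an εG agent gives each action probability at least $1/(K(n+2))$. An SA agent gives each action probability at least $K^{-1}\exp(-C\sqrt{\log(n+1)})$ for $n\geq1$, where $C$ is the random bound from Lemma 2. Both series diverge. By Lemma 1, almost surely such an agent plays every action infinitely often.

If some member of $G'$ fails to converge, Lemma 3 therefore implies that all members become satisfied with positive probability. Take a history on which they do. By connectedness, their labels all name the same $H$. Send the member with label $[H,v]$ to $v$. The definition of satisfaction says that this map has the required properties. ∎

**Proposition 2.** In either case of Theorem 2, the failure class is closed under coverings.

**Proof:** Let $\Phi:\tilde G\to G$ be a covering of finite connected networks, and suppose that $G$ fails in $\omega$. Order each neighborhood in $\tilde G$ as its image is ordered in $G$.

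By Lemma 3, with positive probability nobody in $G$ plays optimally infinitely often. By Lemma 4 and countable additivity, there are a stage $n_0$ and suboptimal actions $b_g$ such that
$$E=\{\text{each }g\text{ plays }b_g\text{ at every stage after }n_0\}$$
has positive probability. By Lévy's zero–one law, some history $h$ of positive probability and length $n\ge n_0$ satisfies $\Pr(E\mid h)>1-1/|\tilde G|$.

Continue $h$ artificially by making each $g$ play $b_g$ forever, with payoffs $Y_{g,b_g,t}$. Call $g$ *restless* if, for some $t>n$, the variable $\xi_{g,t}$ exceeds the probability that her method assigns to $b_g$ after $t-1$ stages of this artificial history.

In the stage construction, place the interval of $b_g$ first. The real continuation of $h$ agrees with the artificial one until the first such exceedance, when someone deviates. Hence $\Pr(E\mid h)$ is the probability that nobody is restless. Each agent is therefore restless with probability less than $1/|\tilde G|$.

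Let $\tilde h$ give each $u\in\tilde G$ the actions and payoffs that $h$ gives $\Phi(u)$. Agent $u$ then sees exactly what $\Phi(u)$ sees. Every factor in the probability of $\tilde h$ is a factor in that of $h$, so $\tilde h$ has positive probability.

Continue $\tilde h$ artificially with actions $b_{\Phi(u)}$ and independent payoffs. Restlessness depends only on an agent's own uniform variables and on the artificial history of her neighborhood. Since $\Phi$ is bijective on neighborhoods, $u$ and $\Phi(u)$ are restless with the same probability. By the union bound, with positive probability nobody in $\tilde G$ is restless. On that event everyone plays suboptimally forever, so $\tilde G$ fails. ∎

**Proposition 3.** If $G$ is $r$-Liouville and all agents use RL methods, then $x_g(n)\to1$ almost surely for every $g$.

**Proof:** By Lemma 5, $r\rho>1$, so we may take $\varphi,\gamma,\delta_0$ as in (3). By Lemma 6, there is a random $n_0$ such that $x(n)\ge(1-\gamma)f(Py(n))$ on the support of $\varphi$ for all $n\ge n_0$.

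Choose $\delta\in(0,\delta_0]$ with $y(n_0)\ge\delta\varphi$. For $n\ge n_0$, if $y(n)\ge\delta\varphi$, then $x(n)\ge\delta\varphi$ by (3), and $y(n+1)\ge\delta\varphi$ by (2). Thus $z:=\liminf y(n)$ is not identically zero.

Lemma 6 and averaging give
$$z\ge\liminf x(n)\ge f(Pz).$$
If $z$ vanished at one vertex, it would vanish on that vertex's neighborhood, and hence everywhere. So $z$ is strictly positive. The Liouville property gives $z\equiv1$, and the display then gives $x_g(n)\to1$. ∎

**Proposition 4.** Suppose that $G$ is connected and not $r$-Liouville, and let $\eta>0$. There are an assignment of RL methods, an agent $o$, and a constant $\zeta_o<1$ such that $\Pr(x_o(n)\le\zeta_o\text{ for all }n)\ge1-\eta$.

**Proof:** Take $z:G\to(0,1]$ with $z\ge f(Pz)$ and $z_o<1$. Choose $c>1$ with $cz_o<1$, and put $\zeta=\min(1,cz)$. The function $f$ is increasing on $[0,\infty)$, and $f(cs)<cf(s)$ for $s>0$. So wherever $\zeta_g<1$, we have $f((P\zeta)_g)<\zeta_g$. Equivalently,
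$$\kappa_g:=\nu\zeta_g\big(1-(P\zeta)_g\big)-\mu(1-\zeta_g)(P\zeta)_g>0 .$$

Let $b$ have mean $\nu$. Use the tape construction, with the interval of $b$ last. Write $W_{g,a}(n)$ for $g$'s weights, and define
$$Q_g(n)=\zeta_gW_{g,b}(n)-(1-\zeta_g)\sum_{a\ne b}W_{g,a}(n).$$
Then $Q_g(n)\ge0$ says that $g$ next plays $b$ with probability at least $1-\zeta_g$. This is automatic if $\zeta_g=1$.

Let $j_u(n)$ count the stages $t\le n$ with $\xi_{u,t}>\zeta_u$. Suppose that $Q_u(t)\ge0$ for all $u$ and all $t<n$. Then each $u$ plays $b$ at least $j_u(n)$ times in the first $n$ stages. Since every mean is at most $\mu$,
$$Q_g(n)-Q_g(0)\ge R_g(n):=\sum_{u\in N(g)}\Big[\nu\zeta_gj_u(n)-\mu(1-\zeta_g)\big(n-j_u(n)\big)-e_u(n)\Big].$$

The process $R_g$ does not depend on anyone's initial weights. If $\zeta_g<1$, then $R_g(n)/n\to d_g\kappa_g>0$ almost surely, so $\inf_nR_g(n)$ is finite.

Choose $\eta_g>0$ with $\sum_g\eta_g\le\eta$. Give every action other than $b$ initial weight $1$. For each $g$ with $\zeta_g<1$, make the initial weight of $b$ so large that $Q_g(0)\ge0$ and
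$$\Pr\big(Q_g(0)+\inf_nR_g(n)<0\big)\le\eta_g .$$
For the other agents, give $b$ weight $1$. Outside the union of these events, induction on $n$ gives $Q_g(n)\ge0$ for all $g$ and $n$. In particular, $x_o(n)\le\zeta_o$ for all $n$. ∎

**Proposition 5.** Suppose that payoffs have finite variances and that $G$ is infinite and connected. If all agents use RL methods with $x_g(0)\ge p_0>0$, then all agents converge.

**Proof:** Fix $\nu<\nu'<\mu'<\mu$. No constant below depends on $g$.

*Step 1: uniform estimates.* Put
$$S_g(n)=\sum_{u\in N(g)}\sum_{t<n}x_u(t),\qquad Z_g=\sup_{n\ge0}\big(\mu'S_g(n)-U_g(n)\big)\ge0.$$
By dominated convergence, some $\theta>0$ satisfies $\mathbb Ee^{-\theta Y_{g,a,1}}\le1-\theta\mu'$ for all optimal $a$. Agents act independently given the past, so $\exp(\theta(\mu'S_g(n)-U_g(n)))$ is a supermartingale. Its maximal inequality gives
$$\Pr(Z_g>L)\le e^{-\theta L},\qquad \mathbb EZ_g\le1/\theta.\tag{4}$$

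The compensator of $D_g(n)$ is at most $\nu d_gn$. Its martingale part has variance at most $d_gn\max_a\mathbb EY_{g,a,1}^2$. By Chebyshev's inequality, there is a constant $C_1$ with
$$\Pr(D_g(n)>\nu'd_gn)\le C_1/n.\tag{5}$$

In the stage construction, $(U_g(n)+D_g(n))/(d_gn)$ is bounded by the running average of an i.i.d. non-negative sequence with mean $\bar\mu$. The maximal inequality for reverse martingales gives
$$\Pr\big(U_g(n)+D_g(n)>Ld_gn\text{ for some }n\ge1\big)\le\bar\mu/L.\tag{6}$$

Finally, reading $0/0$ as $1$, the definition of RL gives
$$x_g(n)\ge\min\Big(p_0,\frac{U_g(n)}{U_g(n)+D_g(n)}\Big).\tag{7}$$

*Step 2: for all $\eta,\Gamma>0$, there is $n_1$ such that $\Pr(ny_g(n)<\Gamma)\le\eta$ for all $g$ and all $n\ge n_1$.*

Choose $c,\beta>0$ so that each optimal action pays at least $c$ with probability at least $\beta$. Choose $J$ with $(1-p_0\beta)^J\le\eta/2$. Then choose $L$ with $J(e^{-\theta L}+\bar\mu/L)\le\eta/2$.

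There is a path of $J$ distinct agents starting at $g$. By (4) and (6), with probability at least $1-\eta$ both of the following hold:

- Some agent $u$ on the path has $U_u(1)\ge c$.
- Every $u$ on the path has $Z_u\le L$, and $U_u(n)+D_u(n)\le Ld_un$ for all $n\ge1$.

Work on this event. Suppose that $u$ is on the path and that $U_u(t)\ge c$ for some $t\ge1$. Since $S_u(t)\ge p_0d_u$,
$$\mu'p_0d_u\le U_u(t)+L\le(1+L/c)\,U_u(t).$$
So $U_u(t)\ge c'd_u$, where $c'=\mu'p_0/(1+L/c)$. By (7), $x_u(n)\ge\min(p_0,c'/(Ln))$ for all $n\ge t$.

The harmonic series diverges. Hence there is a deterministic $\tau(t)\ge t$, depending only on $t$ and the constants, with
$$\sum_{n<\tau(t)}x_u(n)\ge\max\big(\Gamma,(L+c)/\mu'\big).$$
Each neighbor $u'$ of $u$ on the path then has $U_{u'}(\tau(t))\ge c$, because $Z_{u'}\le L$. Iterating along the path toward $g$ proves the claim with $n_1=\tau^J(1)$.

*Step 3: optimal play stays away from zero.* Put $C=C_1+1/(\theta\mu')$. Given $\eta>0$, apply Step 2 with $\Gamma=C/\eta$. Take $n_0\ge n_1$ so large that
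$$\delta:=\Gamma/n_0\le\min(p_0,\,1-\nu'/\mu').$$
Let $\psi(s)=(1-s/\delta)^+$ and $\alpha(n)=\sup_g\mathbb E\psi(y_g(n))$. Step 2 gives $\alpha(n_0)\le\eta$.

Suppose that $D_g(n)\le\nu'd_gn$, and put $s=U_g(n)/(\mu'd_gn)$. By (7) and the choice of $\delta$,
$$x_g(n)\ge\min\Big(p_0,\frac{\mu's}{\mu's+\nu'}\Big)\ge\min(s,\delta).$$
Also $s\ge\bar y_g(n)-Z_g/(\mu'n)$. Therefore $\psi(x_g(n))\le\psi(\bar y_g(n))+Z_g/(\mu'\delta n)$. On the complementary event we use $\psi(x_g(n))\le1$. By (4), (5), and convexity,
$$\mathbb E\psi(x_g(n))\le\alpha(n)+\frac C{\delta n}.\tag{8}$$
By (2) and convexity, $\alpha(n+1)\le\alpha(n)+C/(\delta n(n+1))$. Summing gives $\alpha(n)\le\eta+C/(\delta n_0)=2\eta$ for all $n\ge n_0$.

*Step 4: amplification.* For a continuous, convex, non-increasing function $\chi$ on $[0,1]$, define
$$\Lambda(\chi)=\sup_g\limsup_n\mathbb E\chi(x_g(n)).$$
By (8), $\Lambda(\psi)\le2\eta$.

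Since $f$ is increasing and concave, $\chi\circ f$ is again convex and non-increasing. Lemma 6 and bounded convergence give
$$\limsup_n\mathbb E\chi(x_g(n))\le\limsup_n\mathbb E(\chi\circ f)(\bar y_g(n)).$$
Now $\bar y_g(n)$ is the average of $x_u(t)$ over the finitely many $u\in N(g)$ and over $t<n$. By Jensen's inequality, the right side is at most $\Lambda(\chi\circ f)$. Thus $\Lambda(\chi)\le\Lambda(\chi\circ f^k)$ for every iterate $f^k$.

Each $f^k$ is increasing and concave, with $f^k(0)=0$. Hence $1-f^k(s)\le\psi(s)+1-f^k(\delta)$. Taking $\chi(s)=1-s$, we obtain
$$\Lambda(\chi)\le2\eta+1-f^k(\delta).$$
As $k\to\infty$, $f^k(\delta)\to1$. Since $\eta$ was arbitrary, $\mathbb Ex_g(n)\to1$ for every $g$. ∎

**Proposition 6.** If the infimum in Theorem 4 is zero in some state, then $\mathcal M$ is not GIC.

**Proof:** Use the stage construction, with the intervals of optimal actions first. All means are positive, so by independence $\mu_0:=\mathbb E\min_aY_{g,a,t}>0$. Put $z_k=\frac12\big(\mu_0/(6\bar\mu)\big)^k$. Choose $m_k\in\mathcal M$ whose initial probability of optimal play is at most $z_k$, and let $w_k$ be its total initial weight.

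Form finite layers $V_0,V_1,\dots$ of sizes $\ell_0=1,\ell_1,\dots$, and put $V_{-1}=\emptyset$. Members of $V_k$ use $m_k$ and are joined to all members of $V_{k+1}$. For each $k$, join one extra agent $v_k$ to all of $V_k$. Let the methods of the $v_k$ enumerate $\mathcal M$. This network is connected, has finite degrees, and uses exactly the methods in $\mathcal M$.

Choose the sizes recursively. By the strong law, if $\ell_{k+1}$ is large enough, then with probability at least $1-2^{-k-2}$ the following hold for all $n\ge1$:
$$\sum_{u\in V_{k+1}}\sum_{t\le n}1\{\xi_{u,t}\le z_{k+1}\}\sum_aY_{u,a,t}\le2\bar\mu z_{k+1}\ell_{k+1}n,$$
$$w_k+\sum_{u\in V_{k-1}\cup V_k\cup\{v_k\}}\sum_{t\le n}\sum_aY_{u,a,t}\le\bar\mu z_{k+1}\ell_{k+1}n,$$
$$\sum_{u\in V_{k+1}}\sum_{t\le n}\min_aY_{u,a,t}\ge\tfrac12\mu_0\ell_{k+1}n .$$
With probability at least $1/2$, they hold for every $k$.

On this event, we claim that $x_g(n)\le z_k$ for all $k$, all $g\in V_k$, and all $n$. This holds for $n=0$. Suppose it holds at all times before $n$. The first two inequalities bound $g$'s weight on optimal actions by $3\bar\mu z_{k+1}\ell_{k+1}n$. The third bounds her total weight from below. Hence $x_g(n)\le6\bar\mu z_{k+1}/\mu_0=z_k$.

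The agent in $V_0$ therefore plays suboptimally with probability at least $1/4$ at every stage. ∎

## 8 Appendix - Proofs of Theorems

**Proof of Theorem 1:** Each of statements 2 and 3 implies statement 4.

Assume statement 4. By definition, $\mathcal U\subseteq\mathcal G$. Suppose that every tree of composition $M$ has a subtree with composition in $\mathcal U$. Let $G'$ be a connected subnetwork of composition $M$, with arbitrary outsiders. A spanning tree of $G'$ supplies a connected subgroup that is GUC, and whose members therefore converge. An agent who converges almost surely plays optimally infinitely often, by the reverse Fatou lemma. By Lemma 3, all of $G'$ converges. So $M\in\mathcal U$, which proves statement 1.

Assume statement 1. For each $M\notin\mathcal U$, choose a tree $H_M$ of composition $M$ with no subtree whose composition is in $\mathcal U$. Form $H_M^+$ by attaching one leaf of a new type $*$. Apply Proposition 1, with types $I\cup\{*\}$, to
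$$\mathcal F=\{H_M:M\notin\mathcal G\}\cup\{H_M^+:M\notin\mathcal U\}.$$
By property 1, compositions outside $\mathcal G$ are not GIC, and compositions outside $\mathcal U$ are not GUC.

For the converses, note that a homomorphism from a connected graph to a tree is injective if it is injective on neighborhoods. Otherwise, a shortest path between two vertices with the same image would map to a closed non-backtracking walk in a tree. The image is thus a subtree with the same composition. If the map is a covering, the image is the whole tree.

A composition in $\mathcal G$ is not the composition of any member of $\mathcal F$, so it is GIC by property 2. A composition in $\mathcal U$ does not contain $*$, and is not the composition of any subtree of any $H_M$. So it is GUC by property 2. This proves statements 2 and 3. ∎

**Proof of Corollary 1:** With one type, compositions are positive integers. The sets $\mathcal G=X$ and $\mathcal U=\{j:j\ge k\}$ satisfy statement 1 of Theorem 1. ∎

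**Proof of Theorem 2:** Apply Proposition 1 to a class $\mathcal F$ closed under coverings. Every member of $\mathcal F$ fails. Every failing network covers a member of $\mathcal F$, and so belongs to $\mathcal F$. The converse is Proposition 2. ∎

**Proof of Theorem 3:** Proposition 3 shows that statement 1 implies statement 2. Bounded convergence then gives statement 3. Proposition 4 shows that statement 3 fails whenever statement 1 does. ∎

**Proof of Corollary 2:** For part 1, let $z:G\to(0,1]$ satisfy $z\ge f(Pz)$. Then $z\ge Pz$. Non-negative superharmonic functions of an irreducible recurrent chain are constant. A constant $s\in(0,1]$ with $s\ge f(s)$ equals $1$. Now apply Theorem 3; in a state with no suboptimal action there is nothing to prove.

For part 2, necessity is in Lemma 5. Suppose that $r\rho>1$, take $\varphi$ as in (3), and let $z:G\to(0,1]$ satisfy $z\ge f(Pz)$. Let $\delta$ be the minimum of $z/\varphi$ on the support of $\varphi$. If $\delta\le\delta_0$, then at a minimizing vertex
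$$z\ge f(\delta P\varphi)>\delta\varphi=z,$$
which is impossible. So $z>\delta_0$ wherever $\varphi=1$.

Translating $\varphi$ by automorphisms gives $s:=\inf z\ge\delta_0$. Since $s\ge f(s)$, we have $s=1$. The last assertion of part 2 follows because $\rho=1$ exactly when $G$ is amenable.

For part 3, every RL method is IC by part 1. A regular tree of large enough degree has $r\rho\le1$, so Theorem 3 supplies an infinite sequence that is not GIC.

Finally, given any connected group of RL learners, attach to one member $g$ an outsider who always plays a suboptimal action $b$. By (1), $g$'s weight on $b$ is at least $(\mu_b-o(1))n$. Her total weight is at most $(\mu+o(1))d_gn$. Hence $\limsup x_g(n)\le1-\mu_b/(\mu d_g)$ almost surely, and $g$ does not converge. ∎

**Proof of Theorem 4:** Necessity is Proposition 6. Sufficiency follows from Corollary 2 for finite networks, and from Proposition 5 for infinite ones. ∎
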